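\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Start}{\mathsf{start}}
\newcommand{\Halt}{\mathsf{halt}}
\newcommand{\Live}{\mathsf{live}}
\newcommand{\Stop}{\mathsf{stop}}
\newcommand{\runtime}{\operatorname{time}}
\newcommand{\nxt}{\rightsquigarrow}

\begin{document}

\noindent{\Large\bf Undecidability of emergent dynamics in combinatorial\\[2pt]
threshold-linear networks}

\medskip
\noindent Claude. Autonomous unpublished manuscript

\paragraph{Abstract.}
A combinatorial threshold-linear network is a firing rate model that is determined by a directed graph, once two inhibitory weights have been fixed. Much of the theory of these networks seeks rules for reading the attractors from the graph. We prove that, for every fixed choice of the parameters, no algorithm can decide from the graph whether the network has a dynamic attractor. To do this, we convert an arbitrary two-counter machine into a graph whose network has exactly one stable fixed point. If the machine runs forever, this fixed point attracts every solution outside finitely many hyperplanes. If the machine halts, the network also has infinitely many stable limit cycles. Each graph works for an open set of the parameters. It follows that a finite network can store infinitely many rhythms without any tuning of its two weights, and that the shortest period of a stable limit cycle has no computable bound in terms of the number of neurons. The graphs are large and have bidirectional edges.

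\tableofcontents

\section{Introduction}

A basic problem of theoretical neuroscience is to infer what a network does from how it is wired. Morrison, Degeratu, Itskov and Curto \cite{MDIC} introduced combinatorial threshold-linear networks (CTLNs) in order to study this problem in a very simple setting. The neurons are identical, their input is constant, and each connection takes one of two inhibitory values, according to whether an edge is present in a directed graph. In simulations, changing only the graph produced multistability, limit cycles, quasiperiodicity and chaos. This raised the question of which features of the graph decide the outcome.

For fixed points there are good answers. Symmetric networks converge to fixed points \cite{HSS}, target-free cliques support stable ones, and oriented graphs without sinks have no stable ones \cite{MDIC}. A large collection of \emph{graph rules} constrains the possible supports \cite{CGM,Notices}. Stable fixed points need not come from cliques, as Geneson recently showed \cite{Geneson}, but finding them is still a finite problem in linear algebra. Much less is known about attractors that are not fixed points. Limit cycles have been established for special families, such as cyclic networks \cite{Bel}, and in simulations of small graphs the attractors are usually predicted by certain \emph{core} fixed points \cite{core}. One might hope that this is the beginning of a complete set of graph rules for attractors.

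Here we show that no effective set of rules can be complete, even for the question of whether there is any dynamic attractor at all. Fix the parameters of the model, for instance at the standard values used in \cite{MDIC}. Theorem~\ref{thm:main} assigns to each counter machine $M$ a graph $G_M$ whose CTLN has a single stable fixed point. If $M$ never halts, almost every solution converges to this point. If $M$ halts, the CTLN has infinitely many stable limit cycles. Thus no algorithm separates these two extremes (Corollary~\ref{cor:undecidable}). In addition, the number of attractors can be infinite throughout an open set of parameters (Corollary~\ref{cor:infinite}), and all the stable rhythms of a network can be uncomputably slow (Corollary~\ref{cor:period}).

Undecidability is familiar for dynamical systems whose coefficients can be chosen freely. It was proved for piecewise-linear maps by Moore \cite{Moore}, for discrete-time neural networks by Siegelmann and Sontag \cite{SS}, and for global stability of saturated linear systems by Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}; see \cite{CR} for further work. The closest result we know is due to Baeumer and Kresin \cite{BK}. They show that global attractivity is undecidable for the fluid equation of a ReLU Hawkes process, given a matrix of signed rational weights. In a CTLN the two weights are negative and are prescribed in advance, and they may be transcendental, so they cannot be chosen to perform exact arithmetic. Moreover, it is not enough for us to simulate $M$ from well-prepared initial conditions. When $M$ does not halt, we must exclude dynamic attractors everywhere in the state space.

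Our construction rests on one observation. Suppose two neurons have no edge between them and receive the same edges from the rest of the graph. Then the difference of their activities decays at an exact exponential rate when both are suppressed, and grows at another exact rate when both are active. The pair is therefore a timer that can store an arbitrarily long duration. We use such timers in three ways: as the counters of the machine, as a watchdog that silences the network unless the machine keeps halting, and as a memory that distinguishes the limit cycles.

Several ingredients have precedents. Sequential activation of cliques with targets appears in \cite{MDIC}, and finite automata have been built in continuous-time networks with few distinct weights in \cite{AP}. The logarithm of the distance to an invariant subspace is the usual measure of time spent near a saddle in a heteroclinic cycle \cite{ML}. Storing counters in clocks is standard for hybrid automata \cite{HKPV}. Infinitely many stable periodic orbits are known in other systems, near homoclinic tangencies \cite{Newhouse}, near robust heteroclinic networks \cite{ARS}, and at special parameters of piecewise-linear maps \cite{Simpson}.

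The results are stated in Section~\ref{sec:results}, the graph $G_M$ is built in Section~\ref{sec:engineering}, and the proofs are in Section~\ref{sec:proofs}.

\section{Preliminaries}

\subsection{The CTLN model}

Let $G$ be a simple directed graph on $n$ nodes, with bidirectional edges allowed. Let $0<\eps<1$, $\delta>0$ and $\theta>0$. The \emph{CTLN} of $G$ is the system
\begin{equation}\label{eq:ctln}
\dot x_i=-x_i+\Big[\sum_{j=1}^n W_{ij}x_j+\theta\Big]_+,\qquad
W_{ij}=\begin{cases}0&\text{if } i=j,\\ -1+\eps&\text{if } j\to i,\\ -1-\delta&\text{otherwise,}\end{cases}
\end{equation}
on the state space $\RR^n_{\ge0}$, where $[y]_+=\max\{y,0\}$. The \emph{legal range} of \cite{MDIC} is $\eps<\delta/(1+\delta)$, and the \emph{standard parameters} are $\eps=0.25$, $\delta=0.5$, $\theta=1$. Our results hold both inside and outside the legal range. Changing $\theta$ only rescales $x$.

By \emph{stable} we always mean asymptotically stable. A \emph{stable limit cycle} is a nonconstant periodic orbit that is stable as a set. A \emph{dynamic attractor} is a compact invariant set that contains no fixed point and attracts a set of initial conditions of positive measure.

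A \emph{clique} is a set of nodes joined pairwise in both directions. It is \emph{target-free} if no other node receives an edge from all of its members. A target-free clique supports a stable fixed point \cite[Theorem 3.5]{MDIC}. The calculation given there does not use that paper's standing assumption of nondegeneracy; see also \cite[Section 2]{Geneson}.

Put
\[
\gamma=\eps+\delta,\qquad \beta=1+\frac1\delta,\qquad u=\theta-(1-\eps)\sum_{j=1}^n x_j .
\]
Then \eqref{eq:ctln} becomes
\begin{equation}\label{eq:max}
\dot x_i=\max\Big\{-x_i,\;\; u-\eps x_i-\gamma\sum_{j\ne i,\ j\not\to i}x_j\Big\}.
\end{equation}
In this form all nodes share a drive $u$, and the missing edges act as inhibitory connections.

\subsection{Counter machines}

A \emph{two-counter machine} $M$ has finitely many control states and two nonnegative integer counters, both initially zero. At each step, the control state and the set of counters that are zero determine the next control state and increments $\Delta_1,\Delta_2\in\{-1,0,1\}$. We write $\runtime(M)\le\infty$ for the number of steps taken before a designated halting state is reached. By a theorem of Minsky \cite{Minsky}, it is undecidable whether $\runtime(M)<\infty$. Hence the machines that never halt are not recursively enumerable.

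\section{Mathematical results}\label{sec:results}

\subsection{One attractor or infinitely many}

\begin{theorem}\label{thm:main}
Let $0<\eps_0<1$ and $\delta_0>0$. There are a neighborhood $\U$ of $(\eps_0,\delta_0)$ and an algorithm assigning a simple directed graph $G_M$ to each two-counter machine $M$, with the following properties. For all $(\eps,\delta)\in\U$ and $\theta>0$, the CTLN of $G_M$ has exactly one stable fixed point $x^*$, and:
\begin{itemize}
\item[(i)] If $M$ does not halt, every solution starting outside a finite union of hyperplanes $\{x_i=x_j\}$ converges to $x^*$.
\item[(ii)] If $M$ halts, there are infinitely many stable limit cycles, and every stable limit cycle has period at least $\runtime(M)$.
\end{itemize}
\end{theorem}

The theorem does not depend on degenerate parameter values. Nondegeneracy in the sense of \cite{MDIC} asks that certain determinants be nonzero. For $\theta=1$ these are polynomials in $(\eps,\delta)$, and none is identically zero, since the substitution $\delta=-\eps$ gives the corresponding determinant for a clique. So all the networks $G_M$ are nondegenerate at almost every point of $\U$.

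\subsection{Limits on graph rules}

\begin{corollary}\label{cor:undecidable}
Fix any $0<\eps<1$, $\delta>0$ and $\theta>0$. None of the following properties of a CTLN can be decided by an algorithm from its graph:
\begin{itemize}
\item[(a)] it has a dynamic attractor;
\item[(b)] it has a stable limit cycle;
\item[(c)] it has infinitely many stable limit cycles;
\item[(d)] almost every solution converges to a fixed point.
\end{itemize}
This remains true if the CTLN is promised to have exactly one stable fixed point. Moreover, the graphs whose CTLN has no dynamic attractor are not recursively enumerable.
\end{corollary}

Indeed, $G_M$ satisfies each of (a)--(c) precisely when $M$ halts, and (d) precisely when it does not. The last assertion applies to infinite collections of graph rules. Any computable list of checkable conditions that exclude dynamic attractors will miss some graph that has none.

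\subsection{The number and periods of limit cycles}

The phone number network of \cite{MDIC} stores finitely many sequences as limit cycles, and needs more neurons to store more. Applying Theorem~\ref{thm:main} to any halting machine removes this limitation.

\begin{corollary}\label{cor:infinite}
For every $0<\eps_0<1$ and $\delta_0>0$, there is a graph whose CTLN has infinitely many stable limit cycles for all $(\eps,\delta)$ near $(\eps_0,\delta_0)$ and all $\theta>0$.
\end{corollary}

A nondegenerate CTLN has fewer than $2^n$ fixed points. So in general the attractors cannot be labeled by distinct fixed points, or by distinct subgraphs.

\begin{corollary}\label{cor:period}
Fix any $0<\eps<1$, $\delta>0$ and $\theta>0$. There is no computable function $f$ such that every CTLN on $n$ nodes with a stable limit cycle has one of period at most $f(n)$.
\end{corollary}

Otherwise we could decide whether $M$ halts by running it for $f(n)$ steps, where $n$ is the number of nodes of $G_M$.

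\section{Network engineering}\label{sec:engineering}

In this section we define $G_M$ and describe its intended behavior. The definition involves positive integers $k,r,\mu,K,w,N_0$, which are chosen at the beginning of Section~\ref{sec:proofs}.

\subsection{Circuits and their graphs}

A \emph{circuit} is a finite set of \emph{units} together with integers $\omega_{ab}\ge0$, where $\omega_{aa}=0$. If $\omega_{ab}>0$, we say that $b$ \emph{inhibits} $a$ with weight $\omega_{ab}$.

The \emph{graph of the circuit} has $N=\max\omega_{ab}$ copies $a_1,\dots,a_N$ of each unit $a$, and $N_0$ additional \emph{background} nodes. Every possible edge is present, except for the edges
\[
b_l\to a_i\qquad\text{with } l\le\omega_{ab},\ 1\le i\le N .
\]
We write $x_a$ for the activity of the first copy $a_1$. The copies turn missing edges into large integer weights, while the background nodes keep the drive $u$ almost constant.

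\subsection{Timers}

A \emph{timer} $T$ of \emph{strength} $\mu_T$ is a pair of units $T^+,T^-$ that inhibit each other with weight $\mu_T$, and that receive equal weights from each other unit. We set
\[
d_T=x_{T^+}-x_{T^-},\qquad L_T=-\log|d_T|,\qquad \lambda_T=\gamma\mu_T-\eps,
\]
and call $L_T$ the \emph{level} of the timer. All our timers but one have strength $1$, so that $\lambda_T=\delta$.

While a timer is strongly inhibited, its level rises at rate $1$. When the inhibition is removed, both units become active and the level falls at rate $\lambda_T$. Once the level is near zero, one unit suppresses the other. If $T^-$ is the loser, the timer \emph{fires}.

\subsection{Programs}

\begin{definition}
A \emph{program} is a finite set of \emph{states} with an irreflexive successor relation $\nxt$. Each state $q$ \emph{holds} a set $H(q)$ of timers, and may have one timer as its \emph{guard}. We require:
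\begin{itemize}
\item[(P1)] One state, $\Halt$, has no successor. Every other state has either one successor or two guarded successors. One state, $\Start$, has no predecessor, and neither it nor its successor is guarded.
\item[(P2)] If $p\nxt q\nxt q'$, then $q'$ is neither $p$ nor a successor of $p$.
\item[(P3)] If $p\nxt q\nxt q'$ and $q'$ has guard $T$, then $H(p)=H(q)=H(q')$ and $T\notin H(q')$.
\end{itemize}
\end{definition}

Each state will be a unit, and activity will pass from a state to its successor. A guarded successor can be entered only after its guard has fired. We describe programs in words. To \emph{hold} or \emph{release} a timer is to take an unguarded step that changes $H$. To \emph{wait} for a timer is to step to a state that it guards. To wait for the first of two timers is to branch to two guarded states. Conditions (P1)--(P3) are met by inserting a bounded number of empty steps between instructions.

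\subsection{The program for $M$}

We use a \emph{memory timer} $Z$ of strength $\mu$, and $2k+12$ \emph{work timers} of strength $1$. The work timers form two \emph{banks} of $k$ timers and six \emph{registers} of two timers. The \emph{value} of a register is the level of its first timer minus the level of its second. It is constant while both are held. We denote a register and its value by the same letter. There are three routines.

\begin{description}
\item[Flush.] Release all work timers, and wait for each of them in turn.

\item[Round.] Initially one bank is held and the other has fired. Hold the second bank. Then release the timers of the first bank one at a time, waiting for each before releasing the next. The two banks have now exchanged roles.

\item[Transfer] from a register $X$, with coefficients $\Delta_Y\in\{-1,0,1\}$ for the other registers $Y$. Release both timers of $X$ and wait for the first to fire. This reveals the sign of $X$. In each register $Y$, release the second timer if $\Delta_YX>0$ and the first timer if $\Delta_YX<0$. Wait for the remaining timer of $X$. Then hold all register timers again.
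\end{description}

Successive rounds last geometrically longer. The two firings in a transfer are about $|X|/\delta$ apart, so a transfer adds about $\beta\Delta_YX$ to each $Y$, and it clears $X$. The factor $\beta$ does no harm, because we store the counters as multiples of a reference value $U$ that is multiplied by the same factor.

The program begins at $\Start$ and has two stages.

\medskip
\noindent{\bf Stage 1.} The timer $Z$ is held throughout. First, flush. Next, take $2K$ unguarded steps, holding one bank during all of them, and use these steps to load the registers $U,X_1,X_2,U',X_1',X_2'$. Begin to hold the first timer of $U$ exactly $2K$ steps before the second. Begin to hold the second timer of each $X_j$ exactly $K$ steps before the first. In the primed registers, begin to hold both timers together.

Counter $j$, with content $n_j$, is now represented by $X_j\approx(n_j-\frac12)U$. One step of $M$ consists of three transfers, each preceded by a round:
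\begin{itemize}
\item from $X_1$ to $X_1'$, and then from $X_2$ to $X_2'$, each with coefficient $1$;
\item from $U$ to $U',X_1',X_2'$, with coefficients $1,\Delta_1,\Delta_2$.
\end{itemize}
The first two transfers reveal which counters are zero, and so determine $\Delta_1$ and $\Delta_2$. After each step of $M$, the primed and unprimed registers exchange names. If $M$ halts, flush and go to Stage 2.

\medskip
\noindent{\bf Stage 2.} Release $Z$ and hold one bank. Take $K$ unguarded steps, and then perform rounds repeatedly. In the last wait of each round, wait for the first to fire of $Z$ and the bank timer. If it is $Z$, continue to wait for the bank timer, without changing $H$. Then hold $Z$, perform one final round without holding the second bank, and go to $\Halt$, which also holds $Z$.

\medskip
Only finitely many states are needed. A state records the control state of $M$, the current roles of the banks and registers, the signs just read, and the position within the routines.

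\subsection{The reset and the watchdog}

From an arbitrary initial condition the states may behave in unintended ways. To deal with this we add \emph{reset timers} $Q_1,\dots,Q_r$ and a \emph{watchdog timer} $P$, all of strength $1$. We also add units $\Live$ and $\Stop$, and one \emph{alarm} unit for each of $P^+,P^-,Q_1^+,\dots,Q_r^+$.

Table~\ref{tab:weights} lists all nonzero weights other than those inside timers. The \emph{holders} of a timer are the units outside it, other than $\Stop$, that inhibit it. We define $G_M$ to be the graph of this circuit.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline
Unit & Inhibited by & Weight\\
\hline
state $q$ & each state $p\ne q$ of which $q$ is not a successor & $w$\\
state with guard $T$ & $T^-$ & $w$\\
$T^\pm$, for $T$ a work timer or $Z$ & each state $q$ with $T\in H(q)$ & $w$\\
\hline
$Q_j^\pm$ & each state except $\Halt$, and $Q_1^-,\dots,Q_{j-1}^-$ & $w^j$\\
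$\Start$ & $Q_1^-,\dots,Q_r^-$ & $w^{2r+4}$\\
every other state, and $Z^\pm$ & $Q_1^-,\dots,Q_r^-$ & $w^{2r+5}$\\
$P^\pm$ & $Q_1^-,\dots,Q_r^-$ & $w$\\
\hline
alarm of the unit $a$ & $a$, and the holders of its timer & $w^{r+1}$\\
$\Live$ & each alarm & $w$\\
$\Live$ & $\Stop$ & $w^3$\\
$\Stop$ & $\Live$ & $w$\\
every unit except $\Live$, $\Stop$ & $\Stop$ & $w$\\
\hline
\end{tabular}
\caption{{\bf The circuit for $M$.}}
\label{tab:weights}
\end{table}

The reset timers accumulate level while the program runs. When it reaches $\Halt$, they run down one after another. During this \emph{reset} all states are suppressed, and afterwards the program begins again at $\Start$. Only the reset timers hold the watchdog, and they cannot do so without also restarting the program. If the watchdog runs down, an alarm activates $\Stop$, which silences the circuit permanently. Thus a typical solution stays active only if $M$ halts again and again.

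The timer $Z$ keeps its information through the reset. Stage 2 rounds its level to one of a geometric sequence of values, and each sufficiently large value gives a limit cycle.

\subsection{Discussion of the construction}

We have made no attempt to keep $G_M$ small, and the results do not conflict with the success of graph rules on small networks. The timers require certain pairs of neurons to receive exactly equal weights. This is automatic in a CTLN for all $\eps$ and $\delta$, but we claim no robustness to noise or to arbitrary perturbations of $W$. Bidirectional edges are also essential to the construction. We do not know whether stable limit cycles can be detected algorithmically for oriented graphs.

\section{Proofs}\label{sec:proofs}

A \emph{constant} is a number depending only on $(\eps_0,\delta_0)$, and $O(1)$ denotes a quantity bounded by a constant. We make our choices in the following order.

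\begin{enumerate}
\item Choose $k$ so that $\rho=\beta^k-1>\beta+3$. Put $\kappa=1/(20(1+\delta))$.
\item Choose $r\ge2$ and $\mu$ so that
\begin{equation}\label{eq:rmu}
\beta^r>1+\delta,\qquad 1-6\kappa<\frac{\beta^r\rho-1}{\gamma\mu-\eps}<1-4\kappa .
\end{equation}
This is possible because the interval allowed for $\gamma\mu-\eps$ becomes arbitrarily long as $r$ grows.
\item Choose a small constant $\eta<\eps/8$, as required in Lemmas~\ref{lem:timer} and~\ref{lem:step}.
\item Choose a large constant $K$, as required in Lemmas~\ref{lem:simulate} and~\ref{lem:return}.
\item Let $w$ be the maximum of the number of states and a large integer constant $w_0$. Put $\Lambda=\log w$.
\item Let $N_0=C_0\nu^2$, where $\nu$ is the number of non-background nodes and $C_0$ is the integer constant of Lemma~\ref{lem:drive}.
\end{enumerate}

We take $w_0$ so large that each $O(1)$ error in the duration of a step, even multiplied by $2K$, is less than $\Lambda$. The constants implied by $O(\Lambda)$ are then independent of $K$.

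Every requirement on the constants is either a strict inequality between continuous functions of $(\eps,\delta)$ or a Gronwall estimate over a constant time. So the same constants serve throughout a neighborhood $\U$ of $(\eps_0,\delta_0)$. Once the integers $k,r,\mu,K,w_0,C_0$ are fixed, $G_M$ is computable from $M$. We rescale $x$ so that
\[
\theta=(1-\eps)N_0+\eps .
\]

\subsection{The CTLN as a circuit with nearly constant drive}

By \eqref{eq:max}, each unit $a$ satisfies
\begin{equation}\label{eq:unit}
\dot x_a=-x_a+[y_a]_+,\qquad y_a=u_a-J_a+(1-\eps)x_a,\qquad J_a=\gamma\sum_b\omega_{ab}x_b,
\end{equation}
where $u_a=u+\gamma\sum_b\sum_{l\le\omega_{ab}}(x_b-x_{b_l})$. Let $\Sy$ be the invariant set on which all copies of each unit agree and all background nodes agree. On $\Sy$ we have $u_a=u$.

\begin{lemma}\label{lem:drive}
The difference between two copies of a unit, or between two background nodes, decays at least as fast as $e^{-\eps t}$. If $C_0$ is large enough, there is a forward-invariant, relatively open set $\N\subset\RR^n_{\ge0}$ on which
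\[
x_i<2,\qquad |u_a-\eps|<\eta/2,\qquad |\dot u|<\eta .
\]
Every solution enters $\N$, and $\N$ contains every solution that is defined and bounded for all $t\in\RR$.
\end{lemma}

\begin{proof}
The function $\max\{-x,I-\eps x\}$ is nondecreasing in $I$ and has slope at most $-\eps$ in $x$. This gives the first claim. It also shows that $[x_i-z]_+$ decays at the same rate, where $z$ is the activity of a background node.

Since $\dot x_i\le\theta-x_i$, the solutions bounded on $\RR$ form a compact global attractor, which has arbitrarily small forward-invariant open neighborhoods \cite{Hale}. The quantities in the lemma are continuous functions of $x$. So it suffices to bound them along a solution that is bounded on $\RR$.

Such a solution lies in $\Sy$ and has $x_i\le z$ for all $i$. Let $s\le\nu z$ be the total activity of the non-background nodes, and put
\[
v=u-\eps z=\theta(1-z)-(1-\eps)s .
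\]
Then $\dot z=\max\{-z,v\}$ and $\dot v=-\theta\dot z-(1-\eps)\dot s$. Assume $\theta>4\nu$. Each of the following bounds holds because its failure would make the solution unbounded in backward time.
\begin{itemize}
\item Since $v\le\theta(1-z)$, we have $z\le1$.
\item Since $\dot z\ge\theta(1-z)-\nu$, we have $z\ge1-\nu/\theta$.
\item Since $\dot x_i\ge-1$, we have $\dot v\le-\theta v+\nu$, and so $v\le\nu/\theta$.
\item Now $|\dot x_i|\le2$, so $\dot v\ge\theta\min\{z,-v\}-2\nu$, and $v\ge-2\nu/\theta$.
\end{itemize}
Hence $\dot z=v$ and $|u-\eps|\le3\nu/\theta$.

Let $B=\sup|\dot u|$. By \eqref{eq:max}, $\dot s$ is Lipschitz in $t$ with constant $\nu(2+B+2\gamma\nu)$. We also have
\[
v(t)=-(1-\eps)\int_0^\infty e^{-\theta t'}\dot s(t-t')\,dt',\qquad \dot u=\dot v+\eps v .
\]
Therefore $B\le\nu(4+B+2\gamma\nu)/\theta$, which gives $B=O(\nu^2/\theta)$. All the bounds follow for large $C_0$.
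\end{proof}

We call a solution \emph{regular} while it lies in $\N$ and satisfies $\gamma wx_{\Stop}\le\eta/2$. For a regular solution, we move the contribution of $\Stop$ out of $J_a$ and into $u_a$, for every $a\ne\Live$. Then \eqref{eq:unit} holds with $|u_a-\eps|\le\eta$.

A unit is \emph{on} if $y_a>0$. Otherwise it is \emph{off}, and $\dot x_a=-x_a$. It is \emph{blocked} if $J_a\ge3$, which implies $y_a\le-1$. It is \emph{free} if $J_a\le\eta$, which implies $\dot x_a\ge\eps(1-x_a)-2\eta$. So the activity of a free unit increases while it is below $3/4$, and it exceeds $1/2$ after time $O(1)$. We will often use the fact that no activity can fall quickly:
\begin{equation}\label{eq:back}
x_a(t)\le e^{t'-t}x_a(t')\qquad\text{for } t\le t'.
\end{equation}

\subsection{Dynamics of a timer}

Fix a timer. Write $x^\pm,y^\pm$ for the quantities belonging to its units, omit the subscript $T$, and put $g=\gamma\mu_T$. The timer is \emph{blocked} if the inhibition from its holders is at least $3$, and \emph{free} if this inhibition is at most $\eta$.

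For a timer of strength $1$, only first copies take part in the mutual inhibition, so $u_{T^+}=u_{T^-}$ along every solution. For $Z$ this holds on $\Sy$, and all statements about the level or firing of $Z$ refer to solutions in $\Sy$. In either case $y^+-y^-=(1+\lambda)d$. Writing $y_\alpha=\alpha y^++(1-\alpha)y^-$, we obtain the exact equation
\begin{equation}\label{eq:level}
\dot d=\Big(-1+(1+\lambda)\int_0^1\mathbf 1\{y_\alpha>0\}\,d\alpha\Big)d .
\end{equation}
Thus the sign of $d$ never changes. If $d\neq0$, then $-\lambda\le\dot L\le1$, with $\dot L=1$ when both units are off and $\dot L=-\lambda$ when both are on.

Fix $\tau_0>0$ with $\gamma e^{-2\tau_0}>\eps$. We take $\eta$ and the constant $c$ below so small that
\begin{equation}\label{eq:margin}
\eps+\eta+2c<\gamma e^{-2\tau_0},\qquad 2c<e^{-\tau_0}.
\end{equation}
A timer is \emph{idle} if it is free, $x^+\ge e^{-\tau_0}$ and $x^-\le c$. An idle timer has level $O(1)$.

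\begin{lemma}\label{lem:timer}
There are positive constants $\tau_1,\tau_2,c,d_0$ such that, for small $\eta$, the following hold along regular solutions. They also hold with $T^+$ and $T^-$ exchanged.
\begin{itemize}
\item[(a)] An idle timer stays idle as long as it is free, with $y^-\le-c$ and $y^+\ge c$.
\item[(b)] If a timer has been free for time $\tau_1$ and $x^-\le c$, then it is idle.
\item[(c)] If a timer has been free for time $\tau_1$ and $|d|\le d_0$, then $x^\pm>c$ and $y^\pm>c$.
\item[(d)] If $d\ge d_0$ and the timer stays free, then $x^-\le c$ at some moment within time $\tau_2$.
\end{itemize}
\end{lemma}

\begin{proof}
We choose $\tau_1$ large, then $c$ and $d_0$ small, then $\tau_2$, and finally $\eta$.

(a) While $x^-\le c$, we have $y^+\ge\eps-2\eta-gc\ge c$ and $\dot x^+\ge\eps(1-x^+)-2\eta-gc$. The latter is positive at $x^+=e^{-\tau_0}$. While the timer is idle, $y^-\le\eps+\eta+c-\gamma e^{-\tau_0}\le-c$. So neither inequality defining idleness can be the first to fail.

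(b) By \eqref{eq:back}, $x^-\le ce^{\tau_1}$ over the preceding time $\tau_1$. Hence
\[
x^+\ge(1-e^{-\eps\tau_1})\big(1-(2\eta+gce^{\tau_1})/\eps\big)>e^{-\tau_0}.
\]

(c) By \eqref{eq:level}, $|d|\le d_0e^{\tau_1}$ over the preceding time $\tau_1$. There each unit satisfies $\dot x=\max\{-x,\eps-(\eps+g)x\}$, up to an error of at most $2\eta+gd_0e^{\tau_1}$. The right side has slope at most $-\eps$ and vanishes at $\bar x=\eps/(\eps+g)$. So
\[
|x^\pm-\bar x|\le2e^{-\eps\tau_1}+(2\eta+gd_0e^{\tau_1})/\eps .
\]
Thus $x^\pm$, and therefore $y^\pm$, can be made as close to $\bar x$ as we like. Take $c<\bar x/2$.

(d) Consider first the planar system in which the net input to each unit from outside is exactly $\eps$. It has the form $\dot x^\pm=\max\{-x^\pm,-\partial V/\partial x^\pm\}$, where
\[
V=\tfrac{\eps}{2}\big((x^+)^2+(x^-)^2\big)+gx^+x^--\eps(x^++x^-).
\]
The function $V$ strictly decreases except at the fixed points $(1,0)$, $(0,1)$ and $(\bar x,\bar x)$. A solution with $d>0$ cannot converge to the second. Nor can it converge to the third, near which $\dot d=\lambda d$. So it converges to $(1,0)$. By compactness, there is a $\tau_2$ such that every solution starting in $[0,2]^2\cap\{d\ge d_0\}$ has $x^-<c/2$ at some moment within time $\tau_2$. Gronwall's inequality now gives (d) for small $\eta$.
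\end{proof}

Suppose a timer is free from time $t$ on. We say that it \emph{fires} at the first moment, not before $t+\tau_1$, at which $x^-\le c$. It is idle from then on. By (b), a timer with $d\le0$ never fires. By \eqref{eq:level}, (c) and (d), a timer with $d>0$ fires at time
\begin{equation}\label{eq:fire}
t+L(t)/\lambda+O(1).
\end{equation}
In particular, if $d\ne0$ and the timer is free forever, then the activity of one of its units tends to $0$.

\subsection{Running a program}

Define the \emph{reset signal} $R=\sum_jx_{Q_j^-}$. It is convenient to regard $x_\circ=w^{2r+4}R$ as the activity of an extra state $\circ$, which precedes $\Start$ and holds $Z$. It inhibits $\Start$ with weight $1$, and the other states and $Z$ with weight $w$. We call it off when all the $Q_j^-$ are off.

The next definition uses a constant $c_1>0$, fixed in the proof below. A solution \emph{enters $q$ from $p$} at time $t$ if $p\nxt q$ and, at that time:
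\begin{itemize}
\item $x_p\ge c_1$ and $x_q\ge c_1$;
\item the remaining states, including $\circ$ if $p\ne\circ$, have total activity at most $\eta/(\gamma w)$;
\item $q$ is free, and its guard, if it has one, is idle.
\end{itemize}

\begin{lemma}\label{lem:step}
Suppose a regular solution enters $q\ne\Halt$ from $p$ at time $t$.
\begin{itemize}
\item[(a)] If $q$ has an unguarded successor $q'$, the solution enters $q'$ at time $t+\Lambda+O(1)$.
\item[(b)] Suppose the successors have guards with $d>0$. If there are two, suppose that their values of $L(t)/\lambda$ differ by at least $3\Lambda$. Then the solution enters the successor $q'$ with the smaller value, at time $t+L(t)/\lambda+\Lambda+O(1)$.
\item[(c)] If $q$ has a single successor, and its guard has $d\le0$, then $x_q\ge c_1$ forever.
\end{itemize}
Until the next entry, $x_q\ge c_1$, all the $Q_j$ are blocked, and all states except $q$ and $q'$ are off.
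\end{lemma}

\begin{proof}
Let $t^*$ be the first time after $t$ at which some successor has inhibition at most $\eps+2\eta$. We claim that, until then, $q$ is free and all other states are off.

While $x_q\ge c_1/2$, the state $q$ blocks all the $Q_j$, and all other states except its successors. The successors are off, since their activities are less than $\eta$ and their inhibition is at least $\eps+2\eta$. By (P3), the guards of $q$ and of its successors are held only by states of total activity at most $\eta/(\gamma w)$, so these guards are free. The guard of $q$ therefore stays idle. All inhibitors of $q$ are thus off, so $q$ stays free and $x_q\ge c_1$. The claim follows by continuation.

By (P2), $p$ inhibits every successor of $q$, and so blocks it until time $t+\tau_1$. After that, a guarded successor is blocked until its guard fires. This proves (c).

Let $t_f=t$ in case (a). In case (b), let $t_f$ be the firing time \eqref{eq:fire} of the guard of $q'$. At time $t_f$, either $x_p\ge c_1e^{-\tau_1}$ or the guard has $x^-=c$. So $J_{q'}(t_f)$ lies between two positive constant multiples of $w$. Afterwards all inhibitors of $q'$ are off, and $J_{q'}$ decays at rate $1$. The other successor, if there is one, is blocked until its own guard fires, which is at least $3\Lambda-O(1)$ later. Hence $t^*=t_f+\Lambda+O(1)$, and $x_q(t^*)\ge1/2$.

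Let $\tau_3\ge\tau_0$ be a constant with $(\eps+2\eta)e^{-\tau_3}\le\eta/2$. On $[t^*,t^*+\tau_3]$ we have $x_q\ge e^{-\tau_3}/2$, by \eqref{eq:back}. So the units blocked by $q$ remain blocked. The guards of the successors remain free, by (P3). All inhibitors of $q'$ therefore remain off, and
\begin{equation}\label{eq:rise}
\dot x_{q'}(t^*+s)\ge\eps-\eta-(\eps+2\eta)e^{-s}-\eps x_{q'}(t^*+s),\qquad 0\le s\le\tau_3 .
\end{equation}
For $s\ge\tau_0/2$ and small $\eta$, the first three terms on the right add up to at least $\eps(1-e^{-\tau_0/2})/2$. Thus $x_{q'}\ge c_2$ on $[t^*+\tau_0,t^*+\tau_3]$, for a constant $c_2>0$. Neither $\tau_3$ nor $c_2$ depends on $c_1$, so we may set
\[
c_1=\min\{c_2,\ e^{-\tau_3}/2,\ \eps e^{-\tau_3}/\gamma\}.
\]
At time $t^*+\tau_3$ we have $\gamma wx_p\le J_{q'}\le\eta/2$. The states other than $p,q,q'$ have lost at least half their activity since time $t$. So the solution enters $q'$ from $q$.
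\end{proof}

This gives a simple rule for the level of a work timer, or of $Z$. During a stretch of states that hold the timer, it is blocked. During a stretch of states that do not hold it, it is free, except possibly in the step after its release and the step before it is held again. By (P3) these two steps are unguarded, so they last $O(\Lambda)$. If $d>0$ and $t<t'$ lie in one stretch, it follows that
\begin{equation}\label{eq:rule}
L(t')=\begin{cases}L(t)+(t'-t)&\text{if the timer is held,}\\[2pt]
[L(t)-\lambda(t'-t)]_++O(\Lambda)&\text{if it is not.}\end{cases}
\end{equation}

Next we show that the end of a reset starts the program correctly. Put
\[
R_0=\frac{3}{\gamma w^{2r+4}},\qquad R_1=\frac{\eta}{2\gamma w^{r+1}} .
\]
Then $R_0<R_1$, and all states of the program are blocked when $R\ge R_0$.

\begin{lemma}\label{lem:restart}
Suppose a regular solution has $R(t)=R_0$, and the states of the program have total activity at most $w^{-r-1}$ on $[t-\tau_1,t]$. Then the solution enters $\Start$ from $\circ$ at time $t+O(1)$, and all the $Q_j^-$ are off in the meantime.
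\end{lemma}

\begin{proof}
By \eqref{eq:back}, the inhibition of $Q_j$ on $[t-\tau_1,t]$ is at most $\gamma w^r(w^{-r-1}+R_0e^{\tau_1})\le\eta$. So all the $Q_j$ are idle at time $t$, by Lemma~\ref{lem:timer}(b). They stay idle, and all states stay off, until the time $t^*=t+O(1)$ at which $J_{\Start}=\eps+2\eta$.

At that time $\gamma x_\circ\ge\eps$. So $x_\circ\ge c_1$ until $t^*+\tau_3$, which blocks all states of the program except $\Start$. On $[t^*,t^*+\tau_0]$ we have $x_{Q_j^+}\ge e^{-2\tau_0}$ by \eqref{eq:back}, so each $Q_j^-$ stays off by \eqref{eq:margin}. As long as they are all off, \eqref{eq:rise} holds for $q'=\Start$. From $t^*+\tau_0$ on, it gives $x_{\Start}\ge c_2$, and this blocks all the $Q_j$. So the solution enters $\Start$ at time $t^*+\tau_3$.
\end{proof}

\subsection{Simulation of the machine}

Suppose a round begins with the timers of the held bank at level $h+O(\Lambda)$. Then the $j$th of them fires at time
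\begin{equation}\label{eq:round}
(\beta^j-1)h+O(\Lambda)
\end{equation}
after the beginning of the round. Indeed, by induction and \eqref{eq:rule}, it is released at level $\beta^{j-1}h+O(\Lambda)$, and it runs for $1/\delta$ times this long. So the round lasts $\rho h+O(\Lambda)$, and it leaves the other bank at level $\rho h+O(\Lambda)$.

\begin{lemma}\label{lem:simulate}
Suppose a solution enters $\Start$ and remains regular. If some work timer has $d\le0$, the solution stays in the first flush forever. Otherwise it follows the computation of $M$, and it completes Stage 1 if and only if $M$ halts.
\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{lem:step}(c). In the other case, the flush ends with all work timers idle. By \eqref{eq:rule}, loading then gives $U=2K\Lambda+O(\Lambda)$ and $X_j=-K\Lambda+O(\Lambda)$, while the primed registers have values $O(\Lambda)$.

Consider a transfer from $X$. There is a constant $C_1$, independent of $K$, for which the following conditions suffice:
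\begin{equation}\label{eq:valid}
|X|\ge C_1\Lambda,\qquad\text{and every register timer has level at least } |X|+C_1\Lambda .
\end{equation}
The first condition lets us apply Lemma~\ref{lem:step}(b), so the program finds the sign of $X$ correctly. The selected timers of the other registers are then released for time $|X|/\delta+O(\Lambda)$. By the second condition, their levels remain positive. The level of each such timer falls behind that of its held partner at rate $1+\delta$. So the transfer has the effect
\begin{equation}\label{eq:transfer}
Y\mapsto Y+\beta\Delta_YX+O(\Lambda),\qquad X\mapsto O(\Lambda).
\end{equation}

We verify \eqref{eq:valid} by induction on the transfers, beginning with the second condition. Put $V_i=3K\Lambda(\beta+2)^i$. For large $K$, \eqref{eq:transfer} shows that all values after $i$ transfers are at most $V_i$ in absolute value. We claim that the round following these $i$ transfers lasts at least $2V_i$. The first round lasts at least $2\rho K\Lambda-O(\Lambda)\ge2V_0$. If one round lasts at least $2V_i$, then the next lasts at least $2\rho V_i-O(\Lambda)\ge2V_{i+1}$, since $\rho>\beta+3$. This proves the claim. All register timers are held during a round, so their levels at its end are at least $2V_i-\log2\ge V_i+C_1\Lambda$.

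For the first condition, let $U^{(i)}$ and $X_j^{(i)}$ be the values after $i$ steps of $M$. Let $n_j^{(i)}\le i$ be the true counters, and put
\[
e_j^{(i)}=X_j^{(i)}-\big(n_j^{(i)}-\tfrac12\big)U^{(i)} .
\]
Then $e_j^{(0)}=O(\Lambda)$, and \eqref{eq:transfer} gives
\[
U^{(i+1)}=\beta U^{(i)}+O(\Lambda),\qquad e_j^{(i+1)}=\beta e_j^{(i)}+(i+1)\,O(\Lambda).
\]
Since $\sum_i(i+1)\beta^{-i}$ converges, we obtain, uniformly in $i$,
\[
\beta^{-i}U^{(i)}=2K\Lambda+O(\Lambda),\qquad \beta^{-i}e_j^{(i)}=O(\Lambda).
\]
For large $K$, both $U^{(i)}$ and $|X_j^{(i)}|$ therefore exceed $K\Lambda/2\ge C_1\Lambda$. Moreover, $X_j^{(i)}<0$ precisely when $n_j^{(i)}=0$. This completes the induction and shows that every zero test is correct.
\end{proof}

\subsection{Solutions that do not come to rest}

The background nodes and the copies of $\Stop$ form a clique $\sigma$. It is target-free, because $\Stop$ inhibits every other unit. Let $x^*$ be the stable fixed point that it supports.

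\begin{lemma}\label{lem:stop}
If a solution in $\N$ fails to be regular at some time, then it converges to $x^*$.
\end{lemma}

\begin{proof}
Suppose $\gamma wx_{\Stop}(t)>\eta/2$. Since $\Stop$ inhibits $\Live$ with weight $w^3$, \eqref{eq:back} shows that $\Live$ is blocked until time $t+2\Lambda-O(1)$. By time $t+\Lambda+O(1)$ it has decayed enough for $\Stop$ to be free. After a further time $O(1)$, we have $x_{\Stop}\ge1/2$. From then on $\Stop$ is free and blocks every other unit.

So all activities outside $\sigma$ tend to $0$. On the limit set of the solution, the nodes of $\sigma$ receive no inhibition in \eqref{eq:max}, and hence have a common activity $z$. This satisfies $\dot z=\max\{-z,\theta-((1-\eps)|\sigma|+\eps)z\}$. The only solution of this equation that is bounded on $\RR$ is its fixed point.
\end{proof}

\begin{lemma}\label{lem:survive}
Suppose a solution has $d_P\ne0$ and $d_{Q_j}\ne0$ for all $j$, and does not converge to $x^*$. Then:
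\begin{itemize}
\item[(a)] $R>R_1$ at arbitrarily late times;
\item[(b)] $R\le R_0$ on arbitrarily late time intervals of length $\runtime(M)$.
\end{itemize}
In particular, $M$ halts.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stop}, the solution is regular once it has entered $\N$. No alarm can be free for all large times. For such an alarm would eventually block $\Live$, and then $\Stop$ would become free, contradicting regularity.

(a) Suppose $R\le R_1$ for all large times. Then $P$ is eventually free. Since $d_P\ne0$, one of its units $a$ has $x_a\to0$. The inhibition of the alarm of $a$ is $\gamma w^{r+1}(x_a+R)$, which is eventually at most $\eta$. We have just seen that this is impossible.

(b) Take a late time $t_1$ with $R(t_1)>R_1$. We first show that $R$ later falls to $R_0$. If not, all states of the program are blocked forever, and their activities tend to $0$. Suppose inductively that $x_{Q_i^-}\to0$ for all $i<j$. Then the activities of all holders of $Q_j$ tend to $0$, so $Q_j$ is eventually free. Hence the activity of one of its units tends to $0$. This unit cannot be $Q_j^+$, whose alarm would then be eventually free. So $x_{Q_j^-}\to0$. We conclude that $R\to0$, a contradiction.

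Let $t_2$ be the first time after $t_1$ with $R=R_0$. By \eqref{eq:back},
\[
t_2-t_1\ge\log(R_1/R_0)=(r+3)\Lambda-O(1).
\]
There are at most $w$ states, and they are blocked on $[t_1,t_2]$. So their total activity on $[t_2-\tau_1,t_2]$ is $O(w^{-r-2})$. By Lemma~\ref{lem:restart}, the solution enters $\Start$.

By Lemma~\ref{lem:simulate}, it then stays in Stage 1 for time at least $\runtime(M)$, since each step of the program lasts longer than $1$. The units $Q_j^-$ are off throughout, so $R\le R_0$. This proves (b). If $\runtime(M)=\infty$, then (b) contradicts (a).
\end{proof}

\subsection{Periodic orbits}

From now on we assume that $M$ halts. We will construct a periodic orbit for each large integer $m$. The letter $C$ denotes positive numbers that may depend on $G_M$ and the parameters, but not on $m$, and $O_M(1)$ denotes a quantity bounded by such a number. We work in the invariant set
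\[
\Sy'=\Sy\cap\{d_P=0\}.
\]

During a long wait, the solution stays in one of the linear regions of the network. Call an on/off pattern \emph{simple} if no unit that is on inhibits another unit that is on, except within a timer. A timer with both units on is \emph{running}. Let $\mathbf e_T$ be the vector with entries $\pm\frac12$ on the copies of $T^\pm$ and $0$ elsewhere.

\begin{lemma}\label{lem:linear}
While a solution in $\Sy\cap\N$ has a fixed simple pattern, it has the form
\[
x(t)=\hat x+\sum_{T\text{ running}}d_T(t)\,\mathbf e_T+\pi(t).
\]
Here $\hat x$ depends only on the pattern. The term $\pi$ solves a linear equation, also depending only on the pattern, all of whose solutions satisfy $|\pi(t+s)|\le Ce^{-\eps s}|\pi(t)|$ for $s\ge0$.
\end{lemma}

\begin{proof}
For a fixed pattern the system is affine. If $T$ is running, then adding $\mathbf e_T$ changes neither $u$ nor the input to any unit outside $T$ that is on. So $\mathbf e_T$ is an eigenvector with eigenvalue $\lambda_T$. By \eqref{eq:level}, the complementary subspace, on which $d_T=0$ for all running timers, is invariant.

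On that subspace, the units that are off decay at rate $1$. The matrix for the remaining units and the background is the negative of a sum of three terms. The first is $\eps I$. The second multiplies each running timer by $\gamma\mu_T$. The third is $1-\eps$ times the map that replaces every coordinate by the total activity. Use the inner product that weights each coordinate by the number of nodes it represents. Then all three terms are symmetric, and the last two are positive semidefinite. So this matrix is diagonalizable, with eigenvalues at most $-\eps$. Since $\eps<1$ and there are finitely many patterns, the estimate follows.
\end{proof}

Consider the pattern of the last part of a reset. The background, $\Live$, both units of $Q_r$, and the plus units of $Q_1,\dots,Q_{r-1}$ and of the work timers are on. All other units are off. This pattern is simple. At its point $\hat x$, the units of $Q_r$ have activity $u/(\eps+\gamma)$, and the other units that are on have activity $u/\eps$. Solving for $u$ gives $1-\nu/\theta\le u/\eps\le1$. Table~\ref{tab:weights} then shows that all the on and off inequalities hold strictly. Thus $\hat x$ is a fixed point of the CTLN.

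Fix a small constant $d_1\le d_0$, and put
\[
x^\sharp=\hat x+d_1\mathbf e_{Q_r}.
\]
This point lies on the unstable manifold of $\hat x$, and hence in $\N$. Choose a small closed ball about $x^\sharp$ such that, at all its nonnegative points, the solution is regular, the states have total activity at most $w^{-r-1}$, and the following hold. The work timers and $Q_1,\dots,Q_{r-1}$ are idle, $Q_r$ and $\Live$ are free, and all units that are on at $x^\sharp$ have activity greater than $c$. Put
\[
s_m=\frac{K\Lambda\rho^{m+1}}{\rho-1}.
\]
Let $B_m$ be the set of nonnegative points of this ball that lie in $\Sy'$ and satisfy
\[
d_{Q_r}=d_1,\qquad d_Z>0,\qquad 1-8\kappa\le\frac{L_Z}{\lambda_Zs_m}\le1-2\kappa .
\]
The last two conditions confine $d_Z$ to a closed interval. So $B_m$ is compact and convex, and it is nonempty for large $m$.

\begin{lemma}\label{lem:return}
For large $m$, every solution starting in $B_m$ runs through Stage 1, Stage 2 and a reset, and then returns to $B_m$. The timer $Z$ fires during the last wait of round $m$ of Stage 2, at least $\kappa s_m/2$ from either end of this wait. The return map $\Phi\colon B_m\to B_m$ is continuous.
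\end{lemma}

\begin{proof}
\emph{The alarms stay blocked.} As long as they do, $\Live$ is free, $\Stop$ is blocked, and the solution is regular. By \eqref{eq:back}, they are blocked for an initial time $\tau_1$. Suppose that later the inhibition of the alarm of some unit $a$ falls to $3$. Then $a$ and the holders of its timer have total activity $O(w^{-r-1})$. By \eqref{eq:back}, the timer has been free for time $\tau_1$. By Lemma~\ref{lem:timer}(b), $a$ is then strictly less active than its partner. This is impossible, since $d_P=0$ and $d_{Q_j}>0$.

\emph{Stage 1.} Initially the states are blocked, and $Q_r$ fires after time $O(1)$. Then $R$ decays to $R_0$, and Lemma~\ref{lem:restart} applies. The work timers are idle, so Lemma~\ref{lem:simulate} shows that Stage 1 ends after time $O_M(1)$. The timer $Z$ is blocked until then.

\emph{Stage 2.} Measure time from the release of $Z$. Let $h_0=K\Lambda+O(\Lambda)$ be the duration of the initial steps, let $h_i$ be the duration of round $i$, and let $t_i=h_0+\dots+h_i$. By \eqref{eq:round}, $h_i=\rho h_{i-1}+O(\Lambda)$, and so
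\[
h_i=\rho^i\big(K\Lambda+O(\Lambda)\big).
\]
For large $K$ and $m$, the ratios $t_m/s_m$ and $t_{m+1}/(\rho s_m)$ are therefore within $\kappa/3$ of $1$. The last wait of round $m$ has length
\[
\frac{\beta^k h_{m-1}}{1+\delta}+O(\Lambda)\ \ge\ \frac{s_m}{2(1+\delta)}=10\kappa s_m ,
\]
where we used $\beta^k>\rho>4$. So this wait contains the interval $[(1-9\kappa)s_m,(1-\kappa)s_m]$.

By \eqref{eq:rule}, $Z$ fires within $O_M(1)$ of the interval $[(1-8\kappa)s_m,(1-2\kappa)s_m]$. Lemma~\ref{lem:step}(b) thus applies at every branching. The program detects $Z$ in round $m$, and holds it from time $t_m+O_M(1)$. It enters $\Halt$ at time $t_{m+1}+O_M(1)$. At that moment all work timers are idle, and every $Q_j$ has level $t_{m+1}+O_M(1)$.

\emph{The reset.} As in Lemma~\ref{lem:step}, $\Halt$ stays free and blocks the other states as long as $Q_1$ is blocked. The inhibition of $Q_1$ therefore decays at rate $1$, and it reaches $3$ after time $O(\Lambda)$. For any further time $O(1)$, the state $\Halt$ still blocks $Z$ and the other states, by \eqref{eq:back}. The timers $Q_2,\dots,Q_r$ also remain blocked, since their inhibition is at least $w$ times that of $Q_1$. Within such a time, $Q_1$ becomes free and Lemma~\ref{lem:timer}(c) gives $x_{Q_1^-}>c$. From then until $Q_1$ fires, the unit $Q_1^-$ blocks all states, as well as $Z$, $P$ and $Q_2,\dots,Q_r$.

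The same handover occurs when $Q_j$ fires, for each $j<r$. The other holders of $Q_{j+1}$ have been off for a long time, so its inhibition comes mostly from $Q_j^-$, and decays at rate $1$. The weights of $Q_j^-$ on the states, on $Z$ and on $Q_{j+2},\dots,Q_r$ are at least $w$ times its weight on $Q_{j+1}$. So all of these remain blocked until $x_{Q_{j+1}^-}>c$.

As in \eqref{eq:round}, it follows that $Q_j$ fires at time $\beta^jt_{m+1}+O_M(1)$.

\emph{The return.} Define $\Phi$ using the first time after $s_m/2$ at which $d_{Q_r}=d_1$. This time is $\beta^rt_{m+1}+O_M(1)$. The crossing is transversal, since $\dot d_{Q_r}=\delta d_1$ there, so $\Phi$ is continuous. Just before the crossing, the solution has had the pattern of $\hat x$ for time at least $s_m/C$. By Lemma~\ref{lem:linear}, it lies within $Ce^{-s_m/C}$ of $x^\sharp$. Finally, the new level of $Z$ is $\beta^rt_{m+1}-t_m+O_M(1)$. This equals $(\beta^r\rho-1)s_m$, with relative error less than $\kappa$. By \eqref{eq:rmu}, the new value of $L_Z/(\lambda_Zs_m)$ lies in $[1-7\kappa,1-3\kappa]$.
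\end{proof}

By Brouwer's theorem, $\Phi$ has a fixed point in $B_m$. Let $\Gamma_m$ be the periodic orbit through it. The minimum of $d_Z$ on $\Gamma_m$ is positive, and it tends to $0$ as $m\to\infty$. So infinitely many of these orbits are distinct.

\subsection{Stability of the periodic orbits}

\begin{lemma}\label{lem:stable}
For large $m$, the orbit $\Gamma_m$ is a stable limit cycle.
\end{lemma}

The idea is that one lap contains only $O(m)$ transitions. If timers are compared by their levels, each transition magnifies errors by a bounded factor. The long waits, whose lengths are of order $\rho^m$, contract far more strongly.

\begin{proof}
Let $x(t)$ traverse $\Gamma_m$ once, starting in $B_m$. Each wait of Stage 2, and each of the $r$ parts of the reset, is ended by the firing of one \emph{awaited} timer. Define the corresponding \emph{quiet interval} as follows. In Stage 2, it begins $\tau_1$ after the waiting state is entered. In the reset, it begins when the awaited timer has been free for time $\tau_1$. It ends when the awaited timer reaches $d=d_1$. The last wait of round $m$ counts twice, once for $Z$ and once for the bank timer. We discard empty intervals, which can occur only in a bounded number of early rounds.

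By Lemmas~\ref{lem:timer}, \ref{lem:step} and~\ref{lem:return}, the pattern on a quiet interval is constant and simple, and all its inequalities are strict. We call the complementary intervals \emph{busy}. There are at most $Cm$ of them, each of length at most $C$. The first one contains all of Stage 1.

Let $\tilde x$ be another solution in $\Sy'$, starting on the section $\{d_{Q_r}=d_1\}$. All estimates below hold when $\tilde x(0)$ is sufficiently close to $x(0)$, where the required closeness may depend on $m$. Put
\[
\xi=|x-\tilde x|,\qquad \ell_T=|L_T-\tilde L_T|,\qquad E=\xi+\sum_{T\ne Z,P}\ell_T,\qquad F=\ell_Z .
\]

\emph{Busy intervals.} Let $\xi_0$ be the value of $\xi$ at the beginning of a busy interval. By Gronwall's inequality, $\xi\le C\xi_0$ throughout. Consider a timer $T\ne P$. If $d_T\ge d_1$ at some moment of the interval, then $d_T\ge1/C$ throughout, and so $\ell_T\le C\xi_0$. This case includes the work timers and the $Q_j$ in the first busy interval.

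Suppose instead that $d_T<d_1$ throughout. Outside Stage 1, a timer is newly held only when it is idle, and the handovers between holders keep it blocked. So at every moment, either $T$ is blocked, or all its holders and $\Stop$ are off. In the first case $y_\alpha\le-1$. In the second case, differentiating \eqref{eq:unit} gives
\[
\dot y^\pm+y^\pm=\dot u+u+(1-\eps)[y^\pm]_+-\gamma\mu_T[y^\mp]_+ .
\]
If $|y_\alpha|\le d_1$, then $|y^\pm|\le(2+\lambda_T)d_1$. By Lemma~\ref{lem:drive}, and since $d_1$ is small, we conclude that
\[
\dot y_\alpha\ge\eps/2\qquad\text{whenever } |y_\alpha|\le d_1 .
\]
The signs of $y_\alpha$ and $\tilde y_\alpha$ can differ only when $|y_\alpha|\le C\xi_0$, and hence only for a total time of at most $C\xi_0$. By \eqref{eq:level}, $\ell_T$ changes by at most $C\xi_0$. Thus a busy interval replaces $(E,F)$ by at most $(CE,\,F+CE)$.

\emph{Quiet intervals.} Here $x$ and $\tilde x$ solve the same affine system. For blocked and running timers, $\ell_T$ is constant. For idle timers, $\ell_T\le C\xi$. At the end of the interval, we shift the time of $\tilde x$ so that its awaited timer $T_*$ also has $d=d_1$. The shift has size $\ell_{T_*}/\lambda_{T_*}$, and it changes each $\ell_T$ by at most $C\ell_{T_*}$. If the interval has length $s$, then Lemma~\ref{lem:linear} gives
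\begin{equation}\label{eq:quiet}
\xi_{\rm end}\le Ce^{-\eps s}(\xi+\ell_{T_*})+Cd_Z\,(F+\ell_{T_*}).
\end{equation}
On the right, the errors are evaluated at the beginning of the interval and $d_Z$ at its end. The last term is present only if $Z$ is running. We use this shift for every quiet interval except the one in which $Z$ is awaited. Each such interval multiplies $E+F$ by at most $C$, and replaces $E$ by at most $CE+Cd_ZF$.

\emph{One lap.} Let $E_0,F_0$ be the initial errors. Write $\chi_m$ for any bound of the form $C^me^{-s_m/C}$. Until the last wait of round $m$ begins, we have $d_Z\le e^{-s_m/C}$. So at the beginning of its first quiet interval,
\[
E\le C^mE_0+\chi_mF_0,\qquad F\le C^m(E_0+F_0).
\]

This wait consists of a quiet interval, a busy interval in which $Z$ fires, and a second quiet interval. We make no time shift after the first. By Lemma~\ref{lem:linear} and Gronwall's inequality, $\xi\le C^m(E_0+F_0)$ at the end of the busy interval. The set $H$ does not change during the wait. So every timer other than $Z$ is blocked throughout, running throughout, or idle throughout. For the blocked and running timers, $\ell_T$ is therefore unaffected by the firing of $Z$. The second quiet interval has length at least $s_m/C$, and $Z$ is idle during it. Applying \eqref{eq:quiet}, we find at its end that
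\[
E+F\le C^mE_0+\chi_mF_0 .
\]

Only a bounded number of intervals remain, so a bound of this form persists. The last quiet interval also has length at least $s_m/C$. At its end $\ell_{Q_r}=0$, the timers $Z$ and $P$ are blocked, and all other timers are idle. By \eqref{eq:quiet}, the errors after one lap satisfy
\[
E_1\le\chi_m(E_0+F_0),\qquad F_1\le C^mE_0+\chi_mF_0 .
\]
Now fix one value of $C$, and hence of $\chi_m$, for which both inequalities hold. Since $s_m$ grows exponentially, $C^m\sqrt{\chi_m}\to0$. For large $m$, the quantity $D=E+\sqrt{\chi_m}\,F$ is therefore at least halved in each lap. Near $x(0)$, this quantity is Lipschitz and comparable to the distance from $x(0)$. So $\Gamma_m$ is stable within $\Sy'$.

\emph{Transverse directions.} By transversality, $\Phi$ extends to a Lipschitz return map on a neighborhood of $x(0)$ in the full section $\RR^n_{\ge0}\cap\{d_{Q_r}=d_1\}$. Let $\zeta$ be the maximum of $|d_P|$, the differences between copies of a unit, and the differences between background nodes. The differences contract by Lemma~\ref{lem:drive}. The timer $P$ is blocked for time $(\beta^r-1)t_{m+1}-O_M(1)$ during the reset. For the remaining time $t_{m+1}+O_M(1)$, $|d_P|$ grows at rate at most $\delta$, by \eqref{eq:level}. Since $\beta^r-1>\delta$, we obtain $\zeta\circ\Phi\le\zeta/2$ for large $m$.

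Let $\Pi$ be the projection onto $\Sy'$ that first sets $x_{P^-}$ equal to $x_{P^+}$, and then replaces every copy, and every background node, by the first one. It preserves the section and moves points by at most $C\zeta$. So for some $C'$, depending on $m$,
\[
D\circ\Pi\circ\Phi\le\tfrac12\,D\circ\Pi+C'\zeta .
\]
Hence $\Phi$ multiplies $D\circ\Pi+4C'\zeta$ by at most $3/4$. This function is comparable to the distance from $x(0)$, so $\Gamma_m$ is stable in $\RR^n_{\ge0}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\mathcal H$ be the union of the $r+1$ hyperplanes $\{d_P=0\}$ and $\{d_{Q_j}=0\}$. By \eqref{eq:level}, a solution that starts outside $\mathcal H$ stays outside it.

If such a solution does not converge to $x^*$, then by Lemma~\ref{lem:survive} the signal $R$ does not converge. The basin of any stable fixed point contains points outside $\mathcal H$. So $x^*$ is the only stable fixed point.

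If $M$ does not halt, Lemma~\ref{lem:survive} shows that every solution starting outside $\mathcal H$ converges to $x^*$. This proves (i).

If $M$ halts, Lemmas~\ref{lem:return} and~\ref{lem:stable} give infinitely many stable limit cycles. Let $\Gamma$ be any stable limit cycle, and apply Lemma~\ref{lem:survive} to a solution outside $\mathcal H$ that converges to $\Gamma$. Passing to the limit, we find that $\Gamma$ contains a point with $R\ge R_1$, and an arc of duration $\runtime(M)$ on which $R\le R_0<R_1$. So the period of $\Gamma$ is at least $\runtime(M)$. This proves (ii). \qed

\begin{thebibliography}{99}

\bibitem{MDIC}
K. Morrison, A. Degeratu, V. Itskov, and C. Curto.
Diversity of emergent dynamics in competitive threshold-linear networks.
\emph{SIAM J. Appl. Dyn. Syst.}, 23:855--884, 2024. arXiv:1605.04463.

\bibitem{HSS}
R. H. R. Hahnloser, H. S. Seung, and J.-J. Slotine.
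Permitted and forbidden sets in symmetric threshold-linear networks.
\emph{Neural Comput.}, 15:621--638, 2003.

\bibitem{CGM}
C. Curto, J. Geneson, and K. Morrison.
Fixed points of competitive threshold-linear networks.
\emph{Neural Comput.}, 31:94--155, 2019.

\bibitem{Notices}
C. Curto and K. Morrison.
Graph rules for recurrent neural network dynamics.
\emph{Notices Amer. Math. Soc.}, 70:536--551, 2023.

\bibitem{Geneson}
J. Geneson.
A six-neuron counterexample to the target-free clique conjecture.
arXiv:2607.21396, 2026.

\bibitem{Bel}
A. Bel, R. Cobiaga, W. Reartes, and H. G. Rotstein.
Periodic solutions in threshold-linear networks and their entrainment.
\emph{SIAM J. Appl. Dyn. Syst.}, 20:1177--1208, 2021.

\bibitem{core}
C. Parmelee, S. Moore, K. Morrison, and C. Curto.
Core motifs predict dynamic attractors in combinatorial threshold-linear networks.
\emph{PLOS ONE}, 17:e0264456, 2022.

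\bibitem{Moore}
C. Moore.
Unpredictability and undecidability in dynamical systems.
\emph{Phys. Rev. Lett.}, 64:2354--2357, 1990.

\bibitem{SS}
H. T. Siegelmann and E. D. Sontag.
On the computational power of neural nets.
\emph{J. Comput. System Sci.}, 50:132--150, 1995.

\bibitem{BBKT}
V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis.
The stability of saturated linear dynamical systems is undecidable.
\emph{J. Comput. System Sci.}, 62:442--462, 2001.

\bibitem{CR}
J. Cotler and S. Rezchikov.
Computational dynamical systems.
arXiv:2409.12179, 2024.

\bibitem{BK}
B. Baeumer and C. Kresin.
Undecidability of stationarity for signed ReLU Hawkes processes.
arXiv:2612.04766, 2026.

\bibitem{AP}
P. Ashwin and C. M. Postlethwaite.
Excitable networks for finite state computation with continuous time recurrent neural networks.
\emph{Biol. Cybern.}, 115:519--538, 2021. arXiv:2012.04129.

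\bibitem{ML}
R. M. May and W. J. Leonard.
Nonlinear aspects of competition between three species.
\emph{SIAM J. Appl. Math.}, 29:243--253, 1975.

\bibitem{HKPV}
T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya.
What's decidable about hybrid automata?
\emph{J. Comput. System Sci.}, 57:94--124, 1998.

\bibitem{Newhouse}
S. E. Newhouse.
Diffeomorphisms with infinitely many sinks.
\emph{Topology}, 13:9--18, 1974.

\bibitem{ARS}
P. Ashwin, A. M. Rucklidge, and R. Sturman.
Infinities of stable periodic orbits in systems of coupled oscillators.
\emph{Phys. Rev. E}, 66:035201, 2002.

\bibitem{Simpson}
D. J. W. Simpson.
Sequences of periodic solutions and infinitely many coexisting attractors in the border-collision normal form.
arXiv:1312.2651, 2013.

\bibitem{Minsky}
M. L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Hale}
J. K. Hale.
\emph{Asymptotic Behavior of Dissipative Systems}.
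American Mathematical Society, 1988.

\end{thebibliography}

\end{document}
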